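\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand\oi{[0,1]}
\newcommand\R{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\gf{\varphi}
\newcommand\Hol[1]{H\"older$(#1)$}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title[H\"older exponents and latent dimension]
{How can the H\"older exponent of a graphon depend on the latent dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A graphon that is H\"older$(\alpha)$ on $[0,1]^d$, with $0<\alpha\le1$, is
equivalent to a H\"older$(\alpha\min(1,k/d))$ graphon on $[0,1]^k$. We show
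that when the cubes carry Lebesgue measure, this is the only relation between
such assumptions: every set of pairs (dimension, exponent) that is closed
under this rule is the set of pairs available to some dot product graphon of
rank at most two.

If the cube may instead carry any probability measure with full support, then
there is a further relation, an inequality linking the optimal exponent on
$[0,1]$ to those in two higher dimensions. We prove it, and give examples of
rank at most three showing that the optimal exponents obey no other
relations. This also determines the possible sequences of optimal H\"older
exponents of maps from cubes onto a compact metric space.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{graphon} on a probability space $(\mathcal S,\mu)$ is a symmetric
measurable function $W:\mathcal S^2\to\oi$. It defines a random graph in which
the nodes receive independent latent variables with law $\mu$, and nodes with
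variables $x$ and $y$ are joined with probability $W(x,y)$. Graphons that
define the same random graph are called \emph{equivalent}; see
\cite{Lovasz,Janson}. Non-parametric network analysis commonly assumes that
some member of the equivalence class is H\"older continuous on a cube. The
latent variables may be taken uniform, or their law may be left unspecified,
as in \cite{BCCG,GLZ}.

Janson and Olhede \cite{JO} showed that the strength of this assumption
depends on the dimension of the cube. A Peano curve turns a \Hol{\alpha}
graphon on $\oi^d$ into a \Hol{\alpha/d} graphon on $\oi$, and their examples
show that the loss cannot be avoided. The obstruction there is the size of the
set of functions $W(x,\cdot)$, whose dimension is also studied in
\cite{Issartel,RD}. The recent space-filling surfaces of Badger and Palmer
\cite{BP} and Shchepin \cite{Shchepin}, both based on work of Stong
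\cite{Stong}, allow one to pass to $\oi^k$ with exponent $\alpha k/d$ for every
$k<d$ (Proposition~\ref{Prule}).

These results compare two dimensions at a time. They leave open whether more
can be said when smoothness is known in several dimensions. Suppose, for
example, that a graphon has a \Hol{1/2} version on $\oi$ and a Lipschitz
version on $\oi^4$. Each assumption alone gives the exponent $1/2$ on the
square. Do they give more together?

We answer all questions of this kind. For uniform latent variables, nothing
more ever follows (Theorem~\ref{TA}), so in the example $1/2$ is the best
possible. If the latent variables may have any law with full support, then
there is an interpolation inequality, and we show that it is the only new
restriction on the optimal exponents (Theorem~\ref{TB}). In the example, every
exponent below $2/3$ is then available on the square, and $2/3$ is the best
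possible bound.

The second result is also a theorem about H\"older maps from cubes onto a
compact metric space. Sufficient conditions for such maps to exist are given
in \cite{HT,BS,BMNS}; see also \cite{BK} for maps defined on subsets. We know
of no earlier description of how the optimal exponent for one space can vary
with the dimension of the cube.

For statistical modelling, the conclusion is that the benefit of an extra
latent variable cannot be extrapolated. With uniform latent variables, the
best exponent can be the same in all dimensions up to any given one, and rise
to $1$ afterwards.

\section{Notation and main results}

All H\"older exponents lie in $(0,1]$, and we often use their reciprocals. For
$p\ge1$ and a map $\psi$ from a subset of $\R^k$ to a normed space, let
\[
[\psi]_p:=\sup_{u\ne v}\frac{|\psi(u)-\psi(v)|}{|u-v|^{1/p}}.
\]
Thus $\psi$ is \Hol{1/p} when $[\psi]_p<\infty$. If $\gf$ is a
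measure-preserving map, then the pull-back $W(\gf(u),\gf(v))$ is equivalent to
$W$. A \emph{dot product graphon of rank at most $m$} is the function
$x\cdot y/m$ on $(\oi^m,\mu)$, for some Borel probability measure $\mu$.

Let $\Sigma(W)$ be the set of pairs $(k,\beta)\in\mathbb N\times(0,1]$ such that
$W$ is equivalent to a \Hol{\beta} graphon on $\oi^k$ with Lebesgue measure. We
begin with the rule that these sets obey. The case $k=1$ is
\cite[Theorem 2.1]{JO}.

\begin{proposition}\label{Prule}
For every graphon $W$, the set $\Sigma=\Sigma(W)$ satisfies
\begin{equation}\label{rule}
(d,\alpha)\in\Sigma,\quad 0<\beta\le\alpha\min(1,k/d)
\quad\Longrightarrow\quad(k,\beta)\in\Sigma.
\end{equation}
\end{proposition}

\begin{proof}
For $k\ge d$, pull back by a coordinate projection. For $k<d$ it suffices, by
composition, to find for each $k$ a measure-preserving \Hol{k/(k+1)} map
$\oi^k\to\oi^{k+1}$. We use a sheared form of the cross construction in
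\cite{Stong,BP,Shchepin}, and only add a computation of the image measure.

Let $B=2^k$, $e_0=(\frac12,0)$ and $e_1=(\frac12,1)$. Consider the cross with the
four arms $[0,\pm e_i]$, and the $2B$ copies of it scaled by $1/B$ and centred
at the points $me_i/B$, with $m$ odd and $|m|<B$. Start with a closed polygon
that runs along each arm once in each direction. Whenever it passes the centre
of a small cross, insert a detour out and back along the small arm on its
left. Each directed arm is thereby replaced by $2B$ directed small arms, to
which we give equal time, and every directed arm of every small cross is used
once. Iteration gives a limit curve $(f,g):\oi\to\R^2$. It maps each time
interval of stage $n$, of length $(2B)^{-n}/8$, to a set of diameter $O(B^{-n})$,
so it is \Hol{k/(k+1)}.

If $U$ is uniform, then $(f(U),g(U))$ has the law of
$\sum_{l\ge1}B^{-l}m_l(\frac12,\xi_l)$, where the $m_l$ are uniform on the odd
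integers in $(-B,B)$, the $\xi_l$ are uniform on $\{0,1\}$, and all are
independent. In particular, $f(U)+\frac12$ is uniform on $\oi$. For independent
uniform $U_1,\dots,U_k$, write in the same way
\[
G:=\sum_{j=1}^k2^{j-1}g(U_j)=\sum_{j,l}2^{-(kl-j+1)}m_{jl}\xi_{jl}.
\]
The numbers $kl-j+1$ run through the positive integers. Given all $m_{jl}$,
the expectation of $e^{2\pi inG}$ is a product over $(j,l)$. If $n$ is $2^{s-1}$
times an odd integer, the factor with $kl-j+1=s$ vanishes. Hence $G\bmod1$ is
uniform and independent of the $f(U_j)$. The required map is
$\bigl(f(U_1)+\frac12,\dots,f(U_k)+\frac12,\,2\dist(G,\mathbb Z)\bigr)$.
\end{proof}

Our first main result is that Proposition~\ref{Prule} cannot be improved by
any combination of H\"older assumptions.

\begin{theorem}\label{TA}
A set $\Sigma\subseteq\mathbb N\times(0,1]$ equals $\Sigma(W)$ for some graphon
$W$ if and only if it satisfies \eqref{rule}. In that case, $W$ can be taken to
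be a dot product graphon of rank at most two.
\end{theorem}

\begin{example}\label{EA}
For $j\ge2$, let $\Sigma$ consist of the pairs with
$\beta\le\max\bigl(\frac12,\frac k{2j}\bigr)$. We obtain a graphon whose best
exponent is $1/2$ in each of the dimensions $1,\dots,j$, and which has a
Lipschitz version on $\oi^{2j}$. The case $j=2$ is the one in the introduction.
\end{example}

Now let the latent distribution vary. Let $\beta_k(W)$ be the supremum of the
$\beta\in(0,1]$ such that $W$ is equivalent to a \Hol{\beta} graphon on
$(\oi^k,\nu)$, for some Borel probability measure $\nu$ with support $\oi^k$.
For a compact metric space $X$, let $\beta_k(X)$ be the supremum of the
$\beta\in(0,1]$ such that some \Hol{\beta} map takes $\oi^k$ onto $X$. Here
$\sup\emptyset=0$. In both cases, it follows from Lemmas~\ref{Ltypes}
and~\ref{Ldim} below that either all $\beta_k$ vanish or none does.

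\begin{theorem}\label{TB}
Let $p_1,p_2,\ldots\in[1,\infty)$. There is a graphon $W$ with
$\beta_k(W)=1/p_k$ for all $k$ if and only if
\begin{enumerate}
\item[(i)] $p_k$ is non-increasing in $k$;
\item[(ii)] $kp_k$ is non-decreasing in $k$;
\item[(iii)] whenever $1<k<d$, with $\kappa:=\min\bigl(k,p_1/(p_1-1)\bigr)$,
\begin{equation}\label{third}
\frac{\kappa p_k-p_1}{\kappa-1}\le p_1\,\frac{dp_d-\kappa p_k}{d-\kappa}.
\end{equation}
\end{enumerate}
(If $p_1=1$, then $\kappa=k$.) In that case, $W$ can be taken to be a dot
product graphon of rank at most three.

The same conditions are necessary and sufficient for the existence of a
compact metric space $X$ with $\beta_k(X)=1/p_k$ for all $k$, and $X$ can be
taken in $\R^3$.
\end{theorem}

When $p_1\ge2$, the inequality \eqref{third} simplifies to
\begin{equation}\label{simple}
p_k\le p_d+(1-1/d)p_1-1.
\end{equation}

\begin{example}\label{EB}
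Suppose that $p_1\le2$ and $p_4=1$. Then \eqref{third} gives
$p_2\le3p_1/(2+p_1)\le3/2$, that is, $\beta_2\ge2/3$. This applies in particular
to the graphon in Example~\ref{EA} with $j=2$. The bound is the best possible,
since the sequence $(2,\frac32,\frac43,1,1,\dots)$ satisfies (i)--(iii).

Similarly, if $\beta_1=\beta_2=1/2$, then \eqref{simple} gives
$\beta_d\le d/(d+2)$ for every $d>2$, so there is no Lipschitz version on any
cube. Equality can hold for all these $d$ simultaneously.
\end{example}

\begin{remark}
The interval has a special role in Theorem~\ref{TB}. Any sequence
$(p_k)_{k\ge2}$ in $[1,\infty)$ satisfying (i) and (ii) occurs: if we put
$p_1=2p_2$, then $\kappa\le2$ and the left side of \eqref{third} is at most $0$.
\end{remark}

\section{Proofs}

We use the following form of the uniqueness theorem for graphons; see
\cite{BCL} and \cite[Section 8]{Janson}.

\begin{proposition}\label{Pcoupling}
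Graphons $W$ and $W'$, defined on compact metric spaces with Borel probability
measures $\mu$ and $\nu$, are equivalent if and only if there is a coupling
$\pi$ of $\mu$ and $\nu$ such that $W(x,x')=W'(u,u')$ for
$\pi\times\pi$-a.e.\ $((x,u),(x',u'))$.
\end{proposition}

Call a graphon $W$ on $(X,\mu)$ \emph{reduced} if $X$ is a compact subset of a
Banach space, $\mu$ has support $X$, and $\sup_z|W(x,z)-W(x',z)|$ lies between
two positive multiples of $|x-x'|$. This is a version, for the supremum norm,
of the pure graphons in \cite[Chapter 13]{Lovasz}. A dot product graphon is
reduced on the support $X$ of its measure, since $\sup_{z\in X}|v\cdot z|$ is a
norm on the span of $X$. Moreover, a continuous graphon $W'$ on a cube with a
fully supported measure is the pull-back of a reduced graphon by the map
$u\mapsto W'(u,\cdot)$ into the space of continuous functions.

\begin{lemma}\label{Ltypes}
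Let $W$ be a reduced graphon on $(X,\mu)$, and let $\nu$ have support $\oi^k$.
Then $W$ is equivalent to a \Hol{\beta} graphon on $(\oi^k,\nu)$ if and only if
some \Hol{\beta} map $\gf:\oi^k\to X$ takes $\nu$ to $\mu$. Such a map is onto.
\end{lemma}

\begin{proof}
Given $\gf$, take the pull-back. The image of $\gf$ is closed and has full
measure, so it is $X$. Conversely, let $W'$ be an equivalent \Hol{\beta}
graphon, and let $Z$ be the support of the coupling in
Proposition~\ref{Pcoupling}. By continuity, the identity there holds on all of
$Z\times Z$. Both projections of $Z$ are onto, so for $(x,u),(x',u')\in Z$,
\[
\sup_z|W(x,z)-W(x',z)|=\sup_v|W'(u,v)-W'(u',v)|\le C|u-u'|^\beta.
\]
Thus $Z$ is the graph of the required map.
\end{proof}

We build maps by \emph{insertion}. Suppose that a map $\gf$ on a cube is
constant on each of a family of subcubes with disjoint interiors. Replace it
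on each subcube by a map $\psi$ with the same boundary value and
$[\psi]_p\le L$. Then $[\gf]_p$ increases by at most $2L$, since the change
vanishes outside the interiors of the subcubes.

\subsection{Uniform latent variables}

The examples consist of thin ladders attached to a segment. Each ladder has a
rail of small mass and rungs of much smaller mass. A map with a low exponent
can reach the rail through the rungs, while a map from a cube of high
dimension can cover the rail from its end.

\begin{proof}[Proof of Theorem~\ref{TA}]
Necessity is Proposition~\ref{Prule}. Suppose that $\Sigma$ satisfies
\eqref{rule}. Call $(k,q)\in\mathbb N\times[1,\infty)$ \emph{good} if
$(k,1/q)\in\Sigma$, and \emph{bad} otherwise. If $(k,q)$ is good and $(j,p)$ is
bad, then \eqref{rule} gives
\begin{equation}\label{either}
kq>jp\qquad\text{or}\qquad q>p.
\end{equation}
List countably many good pairs, so that for every good $(k,q)$ some $(k,q')$
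with $q'\le q$ is listed. List countably many bad pairs, each infinitely often,
so that for every bad $(j,p)$ some $(j,p')$ with $p'\ge p$ is listed. (Either
list may be empty.) By Lemma~\ref{Ltypes}, it suffices to find a measure $\mu$
on $\oi^2$ that is a \Hol{1/q} image of Lebesgue measure on $\oi^k$ for every
listed good pair $(k,q)$, and for no listed bad pair.

\smallskip
\emph{The measure.}
Let $(j,p)$ be the $n$th bad pair. The $n$th ladder has parameters $r,S,b$. We
choose first $r<2^{-n-1}$ small, then the integer $S$ large, and then $b<r$
small, so that the finitely many requirements below hold. Put
\[
m:=r^{jp}/\log(1/r),\qquad \eps:=b^p/\log(1/b),\qquad
o_i:=(2^{-n}+ir/S,\,0).
\]
The \emph{rail} is the segment from $o_0$ to $o_S+(0,b)$, with mass $m$. The
\emph{rungs} are the vertical segments from $o_1,\dots,o_S$ to the rail, each
with mass $\eps$. These masses are spread uniformly. We add an atom of mass
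$4^{-n}/2$ at $o_0$, and atoms of mass $4^{-n}/(2S)$ at $o_1,\dots,o_S$. We
require $S\eps\le m\le4^{-n}/2$. All ladders together then have mass at most
$2/3$, and we spread the remaining mass uniformly on $I:=\oi\times\{0\}$. This
defines $\mu$, whose support is the union of $I$ and the ladders.

\smallskip
\emph{Good pairs.}
Consider a segment of length $\ell$ with uniform mass $M$, and the cube of
volume $M$ centred at $0\in\R^k$. Map $u$ to the point of the segment at
distance $\ell\bigl(1-(2|u|_\infty)^k/M\bigr)$ from a chosen endpoint. This map
preserves measure, sends the boundary of the cube to that endpoint, and has
\begin{equation}\label{segment}
[\,\cdot\,]_q\le2k\ell M^{-1/(kq)}.
\end{equation}
For each $(k,q)$ among the first $n$ good pairs, we use \eqref{either} to
arrange one of the following for the $n$th ladder.

(a) Suppose that $kq>jp$. Then \eqref{segment} is at most $1$ for the rail,
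based at $o_0$, if $r$ is small. It is at most $1$ for each rung, based at its
foot $o_i$, if $b$ is small. We also require that the sides $m^{1/k}$ and
$\eps^{1/k}$ of the cubes are smaller than the atoms at these base points.

(b) Otherwise $q>p\ge1$. For $1\le i\le S$, consider the loop from $o_i$ that
climbs the rung, runs along the rail to the point over $o_{i-1}$, and returns
the same way. It spends time $\eps/2$ on each passage of the rung and $m/(2S)$
on each passage of the rail, at constant speeds. Then
\[
[\,\cdot\,]_q\le2b(\eps/2)^{-1/q}+(4r/S)\bigl(m/(2S)\bigr)^{-1/q},
\]
which is at most $1$ if $S$ is large and $b$ is small.

Now fix a listed good pair $(k,q)$. We have arranged (a) or (b) for all but
finitely many ladders. For the exceptional ladders, use the loops in (b),
which are Lipschitz. Move the mass of each rail, rung or loop that is to be
used to its base point. The resulting probability measure on $I$ is at least
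$1/3$ times length, so its quantile function is Lipschitz. This function is
constant on an interval for each atom. Insert the loops in these intervals,
and call the resulting curve $\gamma$. The map $u\mapsto\gamma(u_1)$ on $\oi^k$
is constant on slabs that are wide enough to contain the cubes in (a).
Inserting those maps too gives a \Hol{1/q} map with image measure $\mu$.

\smallskip
\emph{Bad pairs.}
We show that the parameters of the $n$th ladder can also be chosen so that,
whatever the other ladders are, no map $\gf$ on $\oi^j$ with image measure
$\mu$ satisfies $|\gf(u)-\gf(v)|^p\le n|u-v|$. This completes the proof, since
$(j,p)$ is listed infinitely often.

Suppose that $\gf$ is such a map. Divide $\oi^j$ into equal cubes of diameter
less than $(r/4)^p/n$ and volume $V\ge cr^{jp}$, where $c$ depends only on
$n,j,p$. For small $r$ we have $V\ge4m$. In one of the cubes, a proportion at
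least $m/2$ is mapped to the half of the rail farthest from $o_0$. The image
of this cube has diameter less than $r/4$, so it avoids $o_0$ and the other
ladders. Since $m+S\eps\le V/2$, at least half of the cube is mapped to $I$.

Let $u,v$ be independent and uniform in this cube. With probability at least
$m/4$, the image of the segment $[u,v]$ joins the rail to $I$, and therefore
traverses a rung. Every rung has length at least $b/S$, so a subsegment of
length at least $(b/S)^p/n$ is then mapped to the interior of a rung. On the
other hand, for each $t\in\oi$ the point $(1-t)u+tv$ has density at most
$2^j/V$. Since $|u-v|\le1$, integration over $t$ gives
\[
\frac m4\cdot\frac{(b/S)^p}{n}\le\frac{2^jS\eps}{V}.
\]
This is false for small $b$, because $\eps/b^p\to0$.
\end{proof}

\subsection{A path metric}

Let $X$ be a compact subset of a Banach space; every compact metric space is
isometric to such a set. An \emph{$\eps$-chain} is a finite sequence in $X$
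with steps of length at most $\eps$. For a continuous path or a chain $\sigma$,
its $p$-variation is
\[
V_p(\sigma):=\sup_{t_0<\dots<t_n}\sum_i|\sigma(t_i)-\sigma(t_{i-1})|^p.
\]
We use the following standard facts \cite[Chapter 5]{FV}. The quantity
$V_p^{1/p}$ is at least the diameter, is non-increasing in $p$, and is
subadditive under concatenation, while $V_p$ is superadditive. A path with
$V_p\le\tau$ can be parametrized by $[0,\tau]$ so that $[\sigma]_p\le1$.

Let $\delta_p(x,y)$ be the infimum of $V_p^{1/p}$ over the paths in $X$ from $x$
to $y$. Let $\dim_pX$ be the upper box dimension of $(X,\delta_p)$, with
$\dim_pX=\infty$ if $\delta_p$ is not finite. It is non-increasing in $p$.

Define $\delta_{p,\eps}$ in the same way, using $\eps$-chains. If $X$ is
connected, this is a finite metric. It is at least $|x-y|$, with equality when
$|x-y|\le\eps$, so it is continuous. Furthermore,
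\begin{equation}\label{limit}
\delta_{p,\eps}\uparrow\delta_p\qquad\text{as }\eps\downarrow0.
\end{equation}
Indeed, $\delta_{p,\eps}\le\delta_p$ by sampling. Conversely, suppose that for
every $\eps$ there is an $\eps$-chain $(z_i)$ from $x$ to $y$ with $V_p\le\tau$.
Visit $z_i$ at time $t_i:=V_p(z_0,\dots,z_i)$. Then $|z_i-z_l|^p\le|t_i-t_l|$ and
$t_{i+1}^{1/p}\le t_i^{1/p}+\eps$. By the Arzel\`a--Ascoli argument, a
subsequence of these step functions converges to a path $\sigma$ on $[0,\tau]$
from $x$ to $y$ with $[\sigma]_p\le1$, and thus $V_p(\sigma)\le\tau$.

The nested cubes in the next proof go back to Kaufman \cite{Kaufman} and
Haj\l asz and Tyson \cite{HT}. Packings of unequal cubes are used for a similar
purpose by Badger and Schul \cite{BS}.

\begin{lemma}\label{Ldim}
If $X$ is a \Hol{1/p} image of $\oi^k$, then $\dim_pX\le kp$. Conversely, if
$\dim_pX<kp$, then every probability measure $\mu$ with support $X$ is a
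\Hol{1/p} image of a measure with support $\oi^k$. Consequently, for any
reduced graphon $W$ on $X$ we have $\beta_k(W)=\beta_k(X)$, and
\begin{equation}\label{formula}
1/\beta_k(X)=\inf\{p\ge1:\dim_pX<kp\}.
\end{equation}
\end{lemma}

\begin{proof}
A \Hol{1/p} map takes a segment of length $t$ to a path with $V_p\le Ct$. It is
therefore \Hol{1/p} also for $\delta_p$, which gives the first claim.

Let $\dim_pX<D<kp$, and fix $\theta\in(0,1)$ with $8^k\theta^{kp-D}<1$. Consider a
closed $\delta_p$-ball with centre $x$ and radius $\rho$, where $\rho$ is bounded
by a constant. Form a tree with root $x$ whose generation $i\ge1$ is a maximal
$\theta^i\rho$-separated subset of the ball, each point having a parent within
distance $\theta^{i-1}\rho$. Write $|v|$ for the generation of $v$, and define
$\ell(v)$ by
\[
\ell(v)^k:=\sum_w4^{k(|w|-|v|)}\bigl(2^{|w|}(\theta^{|w|}\rho)^p\bigr)^k,
\]
where the sum is over $v$ and its descendants. Then
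$\ell(x)^k\le C\rho^{kp-D}$. Give $v$ a cube of side $\ell(v)$, and call the
concentric cube of half the side its \emph{core}. The cubes of the children
of $v$ have total volume at most $4^{-k}\ell(v)^k$. They can be packed in the
core, by rounding their sides up to dyadic fractions of its side.

Start with the constant $x$ on the cube of the root. In step $i$, insert in the
cube of each $v$ of generation $i$ a map that equals $v$ on the core, and
outside the core runs along a path from the parent to $v$, as a function of
the distance to the boundary. Since $\ell(v)\ge2^i(\theta^i\rho)^p$, we can make
$[\,\cdot\,]_p\le C2^{-i/p}$. The limit map has $[\,\cdot\,]_p\le C$ and equals $x$
on the boundary. Its image contains every $v$, and hence the ball.

For large $\rho$, rescaling gives a \Hol{1/p} surjection $\gf_0:\oi^k\to X$.
Moreover, the ball is always a neighbourhood of $x$ in $X$. Indeed, finitely
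many balls of radius $\rho/2$ cover $X$, they are closed by \eqref{limit}, and
those containing $x$ lie in the given ball. Letting $\rho\to0$ and rescaling,
we obtain on any prescribed cube a map onto a neighbourhood of $x$, with
boundary value $x$ and arbitrarily small $[\,\cdot\,]_p$.

Enumerate the closed dyadic cubes as $U_1=\oi^k,U_2,\dots$. Given $\gf_{i-1}$,
choose a Euclidean ball in $U_i$, of radius at most $2^{-i}$, that avoids the
boundaries of $U_1,\dots,U_i$. Precompose $\gf_{i-1}$ with a
$(1+2^{-i})$-Lipschitz map that is the identity outside this ball, maps the
ball radially onto itself, and collapses a smaller ball to the centre. In the
smaller ball, insert a map as above with $[\,\cdot\,]_p\le2^{-i}$. Call the result
$\gf_i$. Then $[\gf_i]_p$ is bounded, $\gf_i$ converges uniformly to some $\gf$,
and $\gf_i(U_l)\supseteq\gf_{i-1}(U_l)$ for $l\le i$. Hence each
$E_l:=\gf(U_l)$ has non-empty interior, and $E_1=X$.

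Split $\mu$ into measures $\mu_l$ with densities
$2^{-l}\mathbf 1_{E_l}/\sum_i2^{-i}\mathbf 1_{E_i}$. Each is non-zero. Lift $\mu_l$
to $U_l$ by a Borel right inverse of $\gf|_{U_l}$. The sum of the lifts has full
support and image $\mu$. The last assertions now follow from
Lemma~\ref{Ltypes} and the monotonicity of $\dim_pX$.
\end{proof}

Both halves of Theorem~\ref{TB} use the identity
\begin{multline}\label{identity}
(d-K)\Bigl(1+Kp-\frac{Kp}P-p\Bigr)-d(K-1)(p-Q)\\
=(K-1)(dQ-Kp)-\frac{(d-K)(Kp-P)}P.
\end{multline}

\subsection{The interpolation inequality}

\begin{lemma}\label{Linter}
Let $1\le Q<p<P$ and $1<K<\min\bigl(d,P/(P-1)\bigr)$. Suppose that $D:=Kp>P$ and
\begin{equation}\label{reverse}
\frac{D-P}{K-1}>P\,\frac{dQ-D}{d-K}.
\end{equation}
If $X$ is a \Hol{1/P} image of $\oi$ and a \Hol{1/Q} image of $\oi^d$, then
$\dim_pX\le D$.
\end{lemma}

\begin{proof}
Let $\gamma:\oi\to X$ and $g:\oi^d\to X$ be the two surjections, and let $\mu$ be
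the sum of the two images of Lebesgue measure. Put $\chi:=D/P>1$ and
$L:=1+D-\chi$. The assumptions and \eqref{identity} give
\begin{equation}\label{exps}
L>p,\qquad D-\chi<p,\qquad p+\frac{(p-D/d)(L-p)}{p-Q}<D.
\end{equation}
Fix $\eps\in(0,1)$ and write $\delta=\delta_{p,\eps}$. All constants below, and the
meaning of ``small'', are independent of $\eps$ and of the points chosen. The
symbol $\diam$ refers to the norm. Let $B(x,r)$ be the closed $\delta$-ball, and
for $r\le1$ put
\[
A(x,r):=\{y\in B(x,r):|y-x|\le r^\chi\},\qquad
\omega(r):=\inf_{x\in X,\ 0<b\le r}\frac{\mu(A(x,b))}{b^D}.
\]
The curve $\gamma$ shows that
\begin{equation}\label{apriori}
\mu(A(x,r))\ge c\min(\eps,r^\chi)^P,
\end{equation}
so $\omega(r)>0$. We shall bound $\omega$ from below uniformly in $\eps$, using two
counting facts.

\smallskip
(F1) \emph{A path with $\delta$-diameter at least $r$ and $\diam\le b$ contains at
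least $c(r/b)^p$ points with mutual $\delta$-distances greater than $6b$.}

To see this, take a maximal such set, with $M$ points. By connectedness, any
two points of the path are joined by a concatenation of at most $M+1$ chains,
each with endpoints on the path and $V_p\le(14b)^p$. The concatenation has
$\diam\le29b$. In a sum defining its $p$-variation, at most $M$ terms straddle a
junction. Hence $r^p\le(2M+1)(29b)^p$.

\smallskip
(F2) \emph{Suppose that a path, or an $\eps$-chain with $\eps\le b^\chi$, starts at
$x$ and reaches norm distance at least $h$ from $x$. Then it contains at least
$h/(4b^\chi)$ points $z$ with $|z-x|\le h$ whose sets $A(z,b)$ are disjoint.}

Here we take $x$, and for each integer $1\le i\le h/(4b^\chi)$ a point with
$(4i-1)b^\chi\le|z-x|\le4ib^\chi$.

\smallskip
\emph{Step 1: using the cube.} We claim that for some $\eta'>0$ and all small $r$,
\begin{equation}\label{step1}
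\mu(B(x,r))\ge\min\bigl(r^D,\ c\,\omega(r)\,r^{D-\eta'}\bigr).
\end{equation}
Call a path a \emph{$b$-arc} if it starts at some point $y$, stays in $B(y,b)$,
and ends at $\delta$-distance $b$ from $y$. Its \emph{weight} is $\mu(B(y,2b))$.

Suppose that $\mu(B(x,r))<r^D$. A subcube of volume $r^D$ that contains a
$g$-preimage of $x$ also contains a point mapped outside $B(x,r)$. The image of
the segment between these points contains a $b_0$-arc $\sigma_0$ from $x$, where
$b_0=r/2$. It has weight $m_0=\mu(B(x,r))$ and $\tau_0:=V_Q(\sigma_0)\le Cr^{D/d}$.

Fix a small $\eta\in(0,p-Q)$, and then a small $\theta\le1/2$. Put
$b_i=\theta^ib_0$. Suppose that we have a $b_i$-arc $\sigma_i$ with weight $m_i$ and
$Q$-variation $\tau_i$. If $\diam\sigma_i>b_{i+1}$, we stop. Otherwise, (F1) gives
$M\ge c\theta^{-p}$ points on $\sigma_i$ at mutual $\delta$-distances greater than
$6b_{i+1}$, with $c$ independent of $\theta$. From each of them, following
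$\sigma_i$ in a suitable direction gives a $b_{i+1}$-arc. These arcs are disjoint.
The balls defining their weights are disjoint too, and lie in the ball
defining $m_i$. So one of the arcs, $\sigma_{i+1}$, has both $m_{i+1}\le2m_i/M$
and $\tau_{i+1}\le2\tau_i/M$. We choose $\theta$ so that $2/M\le\theta^{p-\eta}$. Then
\begin{equation}\label{decay}
m_i\le b_i^{p-\eta}b_0^{-p}m_0,\qquad\tau_i\le b_i^{p-\eta}b_0^{-p}\tau_0.
\end{equation}
Since $\delta\le\delta_Q$, we have $\tau_i\ge b_i^Q$, and therefore
\begin{equation}\label{blower}
b_i^{p-Q-\eta}\ge cr^{p-D/d}.
\end{equation}
Thus the process stops at some $i$. Applying (F2) to $\sigma_i$ with $b=b_i$ and
$h=\theta b_i/2$, we get $m_i\ge c\,\omega(r)b_i^L$, where $c$ may now depend on
$\theta$. By \eqref{decay}, $m_0\ge c\,\omega(r)r^pb_i^{L-p+\eta}$. For small $\eta$,
\eqref{blower} and the last inequality in \eqref{exps} give \eqref{step1}.

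\smallskip
\emph{Step 2: using the curve.} We claim that for some constants $c_1,r_1>0$,
\begin{equation}\label{step2}
\mu(A(x,r))\ge\min\bigl(c_1,2\omega(r)\bigr)r^D,\qquad r\le r_1.
\end{equation}
Let $b=sr$, where $s\le1/6$ is a small constant fixed at the end; $c_1$ and
$r_1$ will depend on $s$. If $b^\chi<\eps$, then \eqref{apriori} suffices. So
assume that $b^\chi\ge\eps$.

Take a time interval of length $cr^D$ whose image under $\gamma$ contains $x$
and has $\diam\le r^\chi/4$. If this image lies in $B(x,r/2)$, then it lies in
$A(x,r)$, and we are done. Otherwise it contains an $(r/2)$-arc from $x$. For
small $r$ we have $r^\chi/4\le b$, so (F1) gives at least $cs^{-p}$ points $x_i$ on
this arc with mutual $\delta$-distances greater than $6b$.

Suppose first that some $B(x_i,b)$ lies within norm distance $r^\chi/4$ of $x_i$.
Then $B(x_i,b)\subseteq A(x,r)$. Since $\omega(b)\ge\omega(r)$, \eqref{step1} gives
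$\mu(A(x,r))\ge\min(s^D,2\omega(r))r^D$ for small $r$.

In the remaining case, each $x_i$ starts an $\eps$-chain with $V_p\le(2b)^p$ that
reaches norm distance $r^\chi/4$. By (F2), this chain supplies at least
$s^{-\chi}/16$ disjoint sets $A(z,b)$, all contained in $B(x_i,3b)\cap A(x,r)$.
The balls $B(x_i,3b)$ are disjoint. Consequently,
\[
\mu(A(x,r))\ge cs^{D-p-\chi}\omega(r)r^D,
\]
with $c$ independent of $s$. By \eqref{exps}, we may fix $s$ so that
$cs^{D-p-\chi}\ge2$. This proves \eqref{step2}.

\smallskip
Taking infima in \eqref{step2} gives $\omega(r_1)\ge\min(c_1,2\omega(r_1))$. Since
$0<\omega(r_1)<\infty$, it follows that $\omega(r_1)\ge c_1$. Hence, for $r\le r_1$, a
set with mutual $\delta$-distances greater than $2r$ has at most
$2c_1^{-1}r^{-D}$ points. This bound does not depend on $\eps$, so by
\eqref{limit} it holds for $\delta_p$. Finally, $\delta_p\le\delta_Q<\infty$.
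\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{TB}]
By Lemma~\ref{Ldim}, we may assume that $p_k=1/\beta_k(X)$ for a compact set $X$.
Then (i) follows from \eqref{formula}. So does (ii): if $k<d$ and
$\dim_pX<dp$, then $p':=dp/k$ satisfies $\dim_{p'}X<kp'$.

Suppose that \eqref{third} fails. Its right side is non-negative by (ii), so
$\kappa p_k>p_1$. Also $p_d<p_k$, since otherwise the left side is at most $p_k$
and the right side is $p_1p_k$. We can therefore choose $P>p_1$, $Q>p_d$,
$p<p_k$ and $K<\kappa$, close to these values, so that Lemma~\ref{Linter}
applies. It gives $\dim_pX\le Kp<kp$, which contradicts \eqref{formula}.
\end{proof}

\subsection{The examples for Theorem~\ref{TB}}

Fix a sequence satisfying (i)--(iii). Let $I$ now be the segment from $0$ to
$(0,0,1)$ in $\R^3$. A \emph{page} is a half-plane bounded by the line through
$I$. We fill many pages with nested zigzags. Crossing a page will be costly
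in $p$-variation, but cheap in $q$-variation for the relevant $q>p$.

\begin{lemma}\label{Lbook}
Let $k,n\ge1$ and $1<p<p_k$. There are $c,C>0$ such that, for every small $r$
and any $\lceil r^{-kp}\rceil$ pages, these pages contain a finite union $Y$ of
segments with the following properties.
\begin{enumerate}
\item[(a)] Each of the pages contains a point of $Y$ such that every path in
$Y$ from this point to $I$ has $V_p\ge(cr)^p$.
\item[(b)] For $i\le n$ and $\rho\le1$, the space $(Y\cup I,\delta_{p_i})$ is
covered by at most $C\rho^{-ip_i}$ balls of radius $\rho$. Moreover,
$\sup_{y\in Y}\delta_{p_i}(0,y)\to0$ as $r\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k=1$, take in each page a horizontal segment of length $r$ from $0$. For
$\rho<r$, these are covered by $Cr^{1-p}/\rho\le C\rho^{-p}$ balls, and
$p<p_1\le ip_i$. So let $k\ge2$. Put
\[
P:=\min(p_1,p+1),\qquad P^*:=P/(P-1),\qquad\kappa:=\min(k,P^*).
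\]
In this proof, $d$ ranges over the indices $d\le n$ with $Q:=p_d\le p$, and $q$
ranges over the values $p_i>p$ with $i\le n$. By (i) and (ii), each such $d$
satisfies $d>k$ and $dQ>kp$. Constants do not depend on $r$ or $\rho$.

\smallskip
\emph{Step 1: the scales.}
We shall choose $\lambda_j>1$ and define
\begin{gather*}
a_0=r,\qquad a_j=a_{j-1}^{\lambda_j},\qquad w_j=a_j^p,\qquad
\Omega_1=r^{p-kp},\qquad\Omega_{j+1}=\Omega_ja_j/s_j,\\
h_j=\min\bigl(a_j,(\Omega_ja_j/w_j)^{-1/(P-1)}\bigr),
\end{gather*}
where each $s_j$ is either $a_{j+1}$ or $h_j$. All these quantities are fixed
powers of $r$. Note that $\Omega_j$ is non-decreasing and $h_j$ is
non-increasing. Define $K_j$ and $\zeta_j$ by
\[
\Omega_j/w_{j-1}=w_{j-1}^{-K_j},\qquad\Omega_j=w_j^{-\zeta_j}.
\]
Then $K_1=k$ and $\zeta_j=(K_j-1)/\lambda_j$. We claim that the choices can be
made so that $\lambda_j$ is eventually constant, $\zeta_j\to0$, and
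\begin{equation}\label{lambda}
\lambda_j(p-Q)\le p(1-K_j/d)\qquad\text{for all $j$ and $d$}.
\end{equation}

If $s_j=h_j$, then $K_{j+1}=F(\zeta_j)$, where
\[
F(\zeta):=\max\bigl(1+\zeta,\ P^*(\zeta+1-1/p)\bigr).
\]
This function is convex. Since $p<P\le p+1$, we have $F(0)=1$ and
$F(1/p)=P^*$.

The right side of \eqref{identity} is positive for $K=\kappa$. If $P=p_1$, this
follows from (iii) and $p<p_k$. If $P=p+1$, it follows from $\kappa p=P<dQ$. Thus
$G:=1+\kappa p/P^*-p$, which is positive, satisfies
$(\kappa-1)(p-Q)<G(1-\kappa/d)$. Also $p-Q<p(1-\kappa/d)$. Hence there is
$\lambda>\max\bigl(1,p(\kappa-1)/G\bigr)$ with $\lambda(p-Q)<p(1-\kappa/d)$ for all
$d$. The lower bound on $\lambda$ says that $F((\kappa-1)/\lambda)<\kappa$. By
continuity, there is $\bar K>\kappa$ such that
\[
F\bigl((\bar K-1)/\lambda\bigr)<\bar K,\qquad
\lambda(p-Q)<p(1-\bar K/d)\quad\text{for all }d.
\]
Suppose that $K_j\le\bar K$, and that from this index on we use $\lambda_j=\lambda$
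and $s_j=h_j$. By convexity, $K_j-1$ then decreases geometrically to $0$, and
\eqref{lambda} holds. If $\kappa=k$, we can do this from $j=1$.

Otherwise $\kappa=P^*<k$. Choose $\lambda_0\in(1,p]$ with
$\lambda_0(p-Q)\le p(1-k/d)$ for all $d$, and begin with $\lambda_j=\lambda_0$ and
$s_j=a_{j+1}$. Then $\Omega_ja_j$ is constant, so
\[
\zeta_j=\frac1p+\frac{(k-1)p-\lambda_0}{p\lambda_0^j}.
\]
This is non-increasing, so $K_j\le k$ and \eqref{lambda} holds. Since
$F(1/p)=\kappa$, we reach an index $j$ with $F(\zeta_j)\le\bar K$. There we take
$s_j=h_j$ instead, so that $K_{j+1}\le\bar K$, and continue as above. This proves
the claim.

With $\tau_j:=w_{j-1}a_j^{Q-p}$, the inequality \eqref{lambda} says that
\begin{equation}\label{open}
\Omega_j/w_{j-1}\le\tau_j^{-d}.
\end{equation}
Since $\zeta_j\to0$, we can fix $J$, independent of $r$, such that
\begin{equation}\label{closed}
h_J=a_J,\qquad\eps_q:=a_J^{1-p/q}\le r,\qquad\Omega_J\le\eps_q^{\,p-P}
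\quad\text{for all }q.
\end{equation}
We now round all $a_j,w_j,s_j$ down to powers of $2$. As $J$ is fixed, this
changes the estimates only by constant factors. For small $r$ we have
$w_{j+1}\le w_j/8$.

\smallskip
\emph{Step 2: the set.}
In each page, let $(t,y)$ denote the point at height $y$ and at distance $a_Jt$
from the axis. \emph{Width} refers to the coordinate $t$. A zigzag of level $j$
with base $y_0$ is the graph
\[
y=y_0+a_j\dist(t/w_j,2\mathbb Z),\qquad0\le t\le w_0.
\]
Its \emph{range} is $[y_0,y_0+a_j]$, and its linear pieces are its \emph{legs}.
Each page gets one zigzag of level $1$, with base $0$. Put
$\bar s_j=\max(s_j,a_{j+1})$. A zigzag of level $j<J$ with base $y_0$ has
children of level $j+1$ with bases $y_0+l\bar s_j$, for integers
$0\le l<a_j/\bar s_j$. Let $Y$ be the union of all these zigzags.

In one page, the ranges at a given level have disjoint interiors. The range of
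a descendant lies in that of its ancestor, so each leg meets every descendant
of its zigzag. The total width of level $j$, over all pages, is at most
$C\Omega_j$. A piece of width $t$ of a zigzag of level $j$ has length at most
$Cta_j/w_j$ and diameter at most $2a_j$. For each fixed $u\ge1$, it therefore has
\begin{equation}\label{piece}
V_u\le Cta_j^{u-p}.
\end{equation}

\smallskip
\emph{Step 3: proof of (a).}
We show by downward induction on $j$ that a path in one page, which lies in
the levels $\ge j$ and crosses an interval of width $t\ge2w_j$, has
$V_p\ge c_jt$. The case $j=1$, $t=w_0$ gives (a).

The path has at least $t/(3w_j)$ non-overlapping subpaths, each crossing an
interval $[lw_j,(l+1)w_j]$ and staying over it. It suffices to show that each
has $V_p\ge cw_j$. This is clear if its height varies by at least $a_j/10$.
Otherwise its heights lie in an interval of length $a_j/10$. At most two
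zigzags of level $j$ take heights in that interval, and over $[lw_j,(l+1)w_j]$
each does so on a subinterval of width at most $w_j/10$. Hence the subpath
crosses an interval of width $w_j/4$ without meeting level $j$. This is
impossible if $j=J$. If $j<J$, then $w_j/4\ge2w_{j+1}$, and the induction
hypothesis applies.

\smallskip
\emph{Step 4: proof of (b) for $p_i\le p$.}
Here $i=d$ and $p_i=Q$. Regard $I$ as level $0$. By \eqref{piece}, each point of
level $j$ is within $\delta_Q$-distance $C\tau_j^{1/Q}$ of level $j-1$, and
$\tau_j\to0$ as $r\to0$ by \eqref{open}.

Let $\tau=\rho^Q$. Cut each level with $\tau_j>\tau$ into pieces of width at most
$w_{j-1}\tau/\tau_j$. They have $V_Q\le C\tau$, and by \eqref{open} the number
needed is at most
\[
C\frac{\Omega_j\tau_j}{w_{j-1}\tau}\le C\frac{\tau_j^{1-d}}{\tau}\le C\rho^{-dQ}.
\]
From any other point we descend through the levels, until we reach one of
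these pieces or $I$, at distance at most $C\rho$. Since $I$ needs only $C/\rho$
balls, (b) follows after rescaling $\rho$.

\smallskip
\emph{Step 5: proof of (b) for $p_i=q>p$.}
Every point $x$ of level $j$ is joined to level $J$ by a segment of length at
most $Ch_j$ in its leg. Indeed, let $l$ be the first index with $j\le l<J$ and
$s_l>a_{l+1}$. The ranges of the descendants of level $l$ tile the range of the
zigzag containing $x$. The bases of its descendants of level $J$ therefore
include a progression through this range with difference $s_l\le h_l\le h_j$.
If there is no such $l$, the same holds with difference $a_J\le h_j$. So some
descendant of level $J$ has its range within $h_j$ of the height of $x$, and
the leg meets it. Furthermore, by \eqref{piece}, level $J$ lies within
$\delta_q$-distance $C\eps_q$ of $I$. All these distances tend to $0$ with $r$.

A level with $h_j>\rho$ has legs of length at least $c\rho$ and total length at
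most $C\Omega_ja_j/w_j\le Ch_j^{1-P}\le C\rho^{1-P}$. It is thus covered by
$C\rho^{-P}$ balls. The other levels lie within distance $C\rho$ of level $J$. If
$\rho\ge\eps_q$, then level $J$ lies within $C\rho$ of $I$. If $\rho<\eps_q$, cut
level $J$ into pieces of width at most $\rho^p$. By \eqref{piece} and
$\delta_q\le\delta_p$, they have $\delta_q$-diameter at most $C\rho$. By
\eqref{closed}, the number needed is at most $C\Omega_J\rho^{-p}\le C\rho^{-P}$.
Since $P\le p_1\le ip_i$, this proves (b).
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{TB}]
List the pairs $(k,p)$ with $p\in(1,p_k)$ rational, each infinitely often. Apply
Lemma~\ref{Lbook} to the $n$th pair and this $n$, using new pages each time. We
obtain sets $Y_n$, with constants $c_n,C_n$ and parameter $r_n$. Let $R_n$ be the
largest of the suprema in (b). Choose $r_n\le1/n$ so small that
\[
R_n\le1/n,\qquad C_n\le2^{-n}R_n^{-1/n},\qquad c_n\ge r_n^{1/n}.
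\]
Then $X:=I\cup\bigcup_nY_n$ is compact. (If there are no pairs, then $X=I$.)

Fix $i$ and $N\ge i$, and cover $X$ by $\delta_{p_i}$-balls of radius $\rho\le1$. The
sets $Y_n$ with $n<N$, together with $I$, need $O(1/\rho)$ balls. Those with
$n\ge N$ and $R_n\le\rho$ lie in one ball. Each remaining $Y_n$ needs at most
$2^{-n}\rho^{-ip_i-1/N}$ balls. Letting $N\to\infty$ gives $\dim_{p_i}X\le ip_i$, so
$1/\beta_i(X)\le p_i$ by \eqref{formula}.

Only countably many pages are used, so a path in $X$ between different pages
must meet $I$. If $(k,p)$ is the $n$th pair, (a) thus gives at least $r_n^{-kp}$
points at mutual $\delta_p$-distances at least $r_n^{1+1/n}$. This happens for
infinitely many $n$, so $\dim_pX\ge kp$. Hence $1/\beta_k(X)\ge p$ for every
rational $p\in(1,p_k)$, and $\beta_k(X)=1/p_k$ for all $k$.

Finally, move $X$ into $\oi^3$ by a similarity and choose any probability
measure with support $X$. By Lemma~\ref{Ldim}, the corresponding dot product
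graphon has the same exponents.
\end{proof}

\begin{remark}
Theorem~\ref{TA} also describes in which dimensions the best exponent can be
attained. Theorem~\ref{TB} concerns only the suprema $\beta_k$; in particular,
we do not claim that the exponent $2/3$ itself is always available in
Example~\ref{EB}. Neither theorem treats smoothness of order greater than one.
\end{remark}

\end{document}
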